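# Minimax Rates for Private Interpolation Beyond Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic convex problem *interpolates* if one point minimizes the loss of every sample. Asi, Chadha, Cheng and Duchi (2022) gave differentially private algorithms for smooth interpolation problems whose risk grows like the $\kappa$-th power of the distance to the minimizer. They left lower bounds for $\kappa>2$ open. We determine the minimax risk under pure and approximate privacy up to constant factors, apart from a logarithmic gap at one exponent. The $n^{-1/2}$ term in the known bound can always be removed. Its privacy term is optimal under pure privacy, but under approximate privacy it is polynomially suboptimal exactly when $\kappa<3$, where the dependence on the dimension saturates at $d^{3/2}$. Our algorithms build on the observation of Das et al. (2023) that, under interpolation, clipping reweights the samples without moving their common minimizer. This also lets us allow unbounded per-sample smoothness constants with a bounded $k$-th moment, which moves the transition to $\kappa=3-1/k$. We further show that non-unique minimizers can make the problem strictly harder, and we find the minimax risk under local privacy.

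## 1 Introduction

Many learning problems admit a model that fits every sample, and stochastic optimization is much faster on such problems (Srebro et al., 2010). We ask how much of this speedup survives under differential privacy (DP).

We observe $n$ i.i.d. smooth convex losses on $\mathbb R^d$ that vanish at a common point $w^*$, and we want to minimize their expectation $F$ privately. The difficulty depends on the growth of $F$, measured by the condition $F(w)\ge\lambda\|w-w^*\|^\kappa$. Our bounds involve the quantities

$$L:=\min\{d,\log(1/\delta)\},\qquad \varphi:=\frac{\sqrt{dL}}{n\varepsilon}.\tag{1}$$

Pure privacy is the case $\delta=0$, in which $\varphi=d/(n\varepsilon)$.

Asi et al. (2022) obtained nearly exponential rates for $\kappa=2$. For $\kappa>2$ they proved the upper bound $\widetilde O\big((n^{-1/2}+\varphi)^{\kappa/(\kappa-2)}\big)$ and posed lower bounds as an open question. Even without growth, their lower bound for approximate privacy covers only $d=1$. *What is the optimal risk of private interpolation when growth is slower than quadratic?*

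Our starting point is the analysis of DP-SGD by Das et al. (2023). They view clipping as multiplying each loss by a positive, sample-dependent weight. A common minimizer survives any such weighting, so under interpolation a small clip norm reduces the noise and keeps the target fixed. They use this to tune the clip norm. We use it at a sequence of scales, clipping both the curvature and the slope of each loss.

Our **main contributions** are as follows. Table 1 summarizes them for uniformly smooth losses.

**(a)** In Section 5 we answer the question of Asi et al. (2022), with upper and lower bounds that match in $n,d,\varepsilon,\delta$ and $\lambda$.

- The $n^{-1/2}$ term is unnecessary for every $\kappa>2$.
- Under approximate privacy there is a transition at $\kappa=3$. For example, at $\kappa=2.2$ the previous privacy term scales as $d^{11/2}$, whereas the minimax risk scales as $d^{3/2}$.
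- The characterization extends to heavy-tailed smoothness constants.

**(b)** In Section 6 we allow a convex *set* of minimizers. The rate $\varphi^{\kappa/(\kappa-2)}$ then remains optimal for all $\kappa>5/2$, and the problem is strictly harder than with a unique minimizer for all $\kappa<3$. We also settle the local model, which has no transition.

**Table 1: Summary of risk bounds.** Here $\beta=\kappa/(\kappa-2)$, $\lambda$ is a constant, and $\varphi\le1$ (in the last row, $d\le n\varepsilon^2$). "Point" and "set" describe the minimizers.

| Reference | Setting | Risk upper bound | Matching lower bound? |
|---|---|---|---|
| Asi et al. (2022) | $\kappa>2$ | $\widetilde O((n^{-1/2}+\varphi)^\beta)$ | Left open |
| **This work** | Pure DP, point or set, $\kappa>2$ | $(d/n\varepsilon)^\beta$ | Yes |
| **This work** | Approximate DP, point, $\kappa\ge3$ | $\varphi^\beta$ | Yes (up to $\log^2$ at $\kappa=3$) |
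| **This work** | Approximate DP, point, $2<\kappa<3$ | $(d/L)^{3/2}(L/n\varepsilon)^\beta$ | Yes |
| **This work** | Approximate DP, set, $\kappa>2$ | $\varphi^\beta$ | Yes for $\kappa>5/2$ |
| **This work** | Local DP, point or set, $\kappa>2$ | $(\sqrt{d/n}/\varepsilon)^\beta$ | Yes |

## 2 Related Work

**Private optimization with growth:** The optimal risk for Lipschitz convex losses is of order $n^{-1/2}+\varphi$ (Bassily et al., 2019; Feldman et al., 2020). With $\kappa$-growth but no interpolation, Asi et al. (2021) raise this quantity to the power $\kappa/(\kappa-1)$. The last phase of our algorithm is the phased output perturbation of Feldman et al. (2020).

**Private interpolation:** The closest work is Asi et al. (2022), from which we take the use of Lipschitz extensions with a shrinking Lipschitz constant. Without growth, Wang et al. (2022) obtain risk $O(\varphi)$ under approximate privacy for uniformly Lipschitz and smooth losses. Asi et al. (2023) study the online problem.

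**Heavy tails:** Moment assumptions on gradients or Lipschitz constants lead to privacy terms of order $\varphi^{1-1/k}$ (Kamath et al., 2022; Das et al., 2023; Asi et al., 2024; Lowy, 2026). These results do not combine heavy tails with interpolation.

**Aggregation and fingerprinting:** Below the transition we use sample-and-aggregate (Nissim et al., 2007), with an aggregator in the style of Tsfadia et al. (2022) and Ashtiani and Liaw (2022). Our lower bound uses fingerprinting (Bun et al., 2014) in the score form of Cai et al. (2023). Group privacy supplies the dependence on $\delta$, as in Steinke and Ullman (2016). Codewords that agree in most coordinates appear in Peter et al. (2024). Our construction needs codewords at many accuracies at once, one of which is the secret itself.

## 3 Preliminaries

**Notation:** $\mathcal W$ is the Euclidean unit ball, $\Pi$ is the projection onto it, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The symbols $\lesssim$, $\asymp$ and $C$ involve constants that depend only on $\kappa$ and the moment order $k$. Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0\le\delta\le n^{-2}$. In particular, $L\ge1$ and $n\varphi\ge1$.

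**Definition 3.1 (Privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(Z)\in E]\le e^\varepsilon\Pr[\mathcal A(Z')\in E]+\delta$ for all events $E$ and all datasets $Z,Z'$ that differ in one sample. It is *locally* $\varepsilon$-DP if it sees each sample once, through an $(\varepsilon,0)$-DP channel that may depend on earlier messages.

**Problem setting:** A sample is a convex function $\ell:\mathbb R^d\to[0,\infty)$, normalized to have infimum zero, together with a number $H$ such that $\nabla\ell$ is $H$-Lipschitz. We receive $n$ independent samples from a distribution $P$, and we write $F=\mathbb E\ell$. Privacy must hold on all datasets, whether or not they interpolate.

**Assumption 3.2 (Interpolation).** The set $\mathcal W^*=\{w\in\mathcal W:F(w)=0\}$ is nonempty.

Almost every loss then vanishes on a countable dense subset of $\mathcal W^*$, and hence on all of $\mathcal W^*$. Put $R(w)=\operatorname{dist}(w,\mathcal W^*)$.

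**Assumption 3.3 (Growth).** For some $\kappa>2$ and $0\le\lambda\le2^{-\kappa}/5$, we have $F(w)\ge\lambda R(w)^\kappa$ on $\mathcal W$.

When $\mathcal W^*$ is a single point, this is the condition in the question of Asi et al. (2022).

## 4 Clipping under Interpolation

Das et al. (2023) bound a moment of the per-sample Lipschitz constants. We make the analogous assumption on smoothness.

**Assumption 4.1 (Bounded $k$-th Moment).** $\|H\|_{L^k}\le1$ for some $k\in(1,\infty]$. We write $\theta=1-1/k$.

Uniform smoothness is the case $k=\infty$. For a ball of radius $D$ and $\|H\|_{L^k}\le H_0$, replace $\lambda$ by $\lambda D^{\kappa-2}/H_0$ and multiply the risk by $H_0D^2$.

**Censored observations:** Suppose each sample reports a ball that contains $w^*$, and $\ell$ is half the squared distance to that ball. If the radius is at most $s$ with probability at least $s^{\kappa-2}$ for all $s\le1$, then $F(w)\ge(R(w)/4)^{\kappa-2}R(w)^2/8$. Thus $\kappa$ measures how rare the precise observations are.

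**Definition 4.2 (Clipped Loss).** For $u\in(0,1]$ and $\tau>0$, let

$$g=\frac{\ell}{\max\{H,u^{-1/k}\}},\qquad h(w)=\inf_{v\in\mathbb R^d}\{g(v)+\tau\|w-v\|\},\qquad\Phi=\mathbb Eh.$$

**Lemma 4.3 (Clipping Only Reweights).** *The function $h$ is nonnegative, convex, $1$-smooth and $\tau$-Lipschitz. Under Assumptions 3.2 and 4.1 it vanishes on $\mathcal W^*$ almost surely, and for every $w$,*

$$F(w)\le u^\theta\left[\max\Big\{1,\frac{R(w)}\tau\Big\}\frac{\Phi(w)}u+\frac{R(w)^2}2\right].\tag{2}$$

The factor $\max\{1,R/\tau\}$ corresponds to the reciprocal of the clipping weight in Das et al. (2023). Inequality (2) remains useful when $\tau$ is too small. This lets us tolerate failed stages, and so avoid logarithmic factors.

## 5 Minimax Risk under Growth around a Point

Let $\mathfrak M_{\rm set}=\inf_{\mathcal A}\sup_P\mathbb EF(\mathcal A)$. The infimum is over $(\varepsilon,\delta)$-DP algorithms with output in $\mathcal W$, and the supremum is over distributions satisfying Assumptions 3.2, 3.3 and 4.1. Define $\mathfrak M_{\rm pt}$ by also requiring $\mathcal W^*$ to be a single point. Put

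$$\psi=\frac L{n\varepsilon},\qquad S=\sqrt{\frac dL},\qquad\gamma=\frac\theta{\kappa-2},\qquad\rho=\Big(\frac{\psi^\theta}\lambda\Big)^{1/(\kappa-2)}.$$

Thus $\varphi=S\psi$, and $\rho=\infty$ if $\lambda=0$. Our rates have the form

$$\mathcal E_\alpha=\min\{1,\varphi\}^\theta\cdot\min\big\{1,\ \rho\,S^{\min\{\gamma,\alpha\}}\big\}^2,\qquad\alpha\in\{1,2,\infty\}.\tag{3}$$

Our algorithms are built from the following step.

> **Algorithm 1:** $\mathrm{Step}(c;u,\tau,\mu,m)$
>
> 1. Take $m$ unused samples and form their clipped losses $h_1,\dots,h_m$ with parameters $(u,\tau)$.
> 2. Compute $\hat w=\arg\min_{w\in\mathcal W}\frac1m\sum_ih_i(w)+\frac\mu2\|w-c\|^2$.
> 3. Return $\Pi(\hat w+\zeta)$, where $\zeta$ is the noise of Lemma A.1 for sensitivity $2\tau/(\mu m)$.

Half of the data is used to locate $\mathcal W^*$ to within a radius $r$. We do this either by running Algorithm 1 with decreasing clip norms, or by running it without noise on disjoint groups and privately averaging the answers. The other half converts distance $r$ into risk $\varphi^\theta r^2$. Appendix B gives the schedules.

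**Theorem 5.1 (Upper Bound).** $\mathfrak M_{\rm pt}\lesssim\mathcal E_1$.

**Theorem 5.2 (Lower Bound).** *If $\kappa\ne3-1/k$, then $\mathfrak M_{\rm pt}\gtrsim\mathcal E_1$. If $\kappa=3-1/k$, then $\mathfrak M_{\rm pt}\gtrsim\mathcal E_1/\log^C(2S)$, and we may take $C=2$ when $k=\infty$.*

Under pure privacy $S=1$, so the bounds match up to constants for every $\kappa>2$.

**Remark 5.3 (Comparison with Prior Results).** For $k=\infty$, constant $\lambda$ and $\varphi\le1$, the theorems give

$$\mathfrak M_{\rm pt}\asymp\begin{cases}\varphi^{\kappa/(\kappa-2)},&\kappa>3,\\[2pt](d/L)^{3/2}\,(L/n\varepsilon)^{\kappa/(\kappa-2)},&2<\kappa<3.\end{cases}$$

Compared with Asi et al. (2022), the exponent of $n$ doubles whenever $n^{-1/2}$ dominates their bound. For $\kappa<3$ the exponent of $d$ also drops.

To see where the transition comes from, return to the censored observations. A fraction $s^{\kappa-2}$ of them locate $w^*$ to within $s$, and averaging these privately adds noise of size $\varphi s^{3-\kappa}$. When $\kappa>3$, the plentiful coarse observations are best. When $\kappa<3$, the best choice is the finest scale that still contains about $L/\varepsilon$ samples.

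Taking $\lambda=0$ and any $\kappa>3$ in Theorems 5.2 and 6.1 gives the following.

**Corollary 5.4 (No Growth).** *Under Assumptions 3.2 and 4.1 alone, the minimax risk is of order $\min\{1,\varphi\}^{1-1/k}$.*

**Regarding the proof of Theorem 5.2:** Growth must hold at arbitrarily small distances, so a hard distribution needs very precise observations. Ours contains a loss that reveals $w^*$ exactly. We remove its copies by group privacy, which multiplies probabilities by $e^{O(L)}$. We therefore need a fingerprinting argument in which the algorithm succeeds with probability only $e^{-\Omega(L)}$, and which handles all the remaining scales together.

## 6 Growth around a Set, and Local Privacy

Private averaging requires the groups to approach the same minimizer. The next result shows that the rate $\mathcal E_1$ really does fail for general solution sets.

**Theorem 6.1 (Set of Minimizers).** *We have $\mathfrak M_{\rm set}\lesssim\mathcal E_\infty$. If $\gamma\ne2$, then $\mathfrak M_{\rm set}\gtrsim\mathcal E_2$. If $\gamma=2$, this lower bound holds up to a factor $\log^C(2S)$.*

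The bounds match under pure privacy, and under approximate privacy when $\kappa>2+\theta/2$. For $\kappa<3-1/k$ and small $\rho$, the ratio $\mathcal E_2/\mathcal E_1$ is a positive power of $d/L$.

**Remark 6.2 (Affine Solution Sets).** The bound of Theorem 5.1 still holds if the zero set of $F$ in $\mathbb R^d$ is an affine subspace. See the end of Appendix B.

**Theorem 6.3 (Local Privacy).** *Let $\varphi_{\rm loc}=\sqrt{d/n}/\varepsilon$. For growth around either a point or a set, the minimax risk of locally $\varepsilon$-DP algorithms is of order*

$$\min\{1,\varphi_{\rm loc}\}^\theta\cdot\min\big\{1,(\varphi_{\rm loc}^\theta/\lambda)^{2/(\kappa-2)}\big\}.$$

## 7 Limitations

Two gaps remain, both under approximate privacy. At the critical exponents our bounds differ by logarithmic factors. For general solution sets with $\kappa<2+\theta/2$, the bounds of Theorem 6.1 differ by a power of $d/L$.

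Our algorithms know $\kappa$, $\lambda$, $k$ and each sample's smoothness constant. Algorithm 1 solves a strongly convex program exactly, and we do not study its gradient complexity.

## 8 Conclusion

We characterized the risk of private interpolation under growth slower than quadratic. Clipping preserves the common minimizers, which gives optimal algorithms even for heavy-tailed smoothness constants. Approximate privacy permits a further gain below the exponent $3-1/k$, and the size of that gain depends on the shape of the solution set.

---

# Appendix

**Contents**

- Appendix A: Basic Lemmas
- Appendix B: Proof of the Upper Bounds in Theorems 5.1 and 6.1
- Appendix C: Proof of the Lower Bounds in Theorems 5.2 and 6.1
- Appendix D: Proof of Theorem 6.3

## A Basic Lemmas

A nonnegative $1$-smooth function $f$ on $\mathbb R^d$ satisfies $\|\nabla f\|\le\sqrt{2f}$, so $\sqrt{2f}$ is $1$-Lipschitz. Since $\mathbb EH\le1$, it follows that $F\le R^2/2$.

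**Proof of Lemma 4.3.** The function $g$ is nonnegative, convex and $1$-smooth. Its infimal convolution $h$ is convex and $\tau$-Lipschitz, with $0\le h\le g$. The conjugate of $h$ is the restriction of $g^*$ to the ball of radius $\tau$. This conjugate is $1$-strongly convex, so $h$ is $1$-smooth.

Let $s=\sqrt{2g(w)}$, so that $s\le R(w)$. Then

$$h(w)\ge\min_{t\ge0}\Big\{\tfrac12(s-t)_+^2+\tau t\Big\}\ge\tfrac12s\min\{s,\tau\}\ge\frac{g(w)}{\max\{1,R(w)/\tau\}}.$$

We also have $\ell\le u^{-1/k}g+(H-u^{-1/k})_+R^2/2$. For finite $k$, $\mathbb E(H-u^{-1/k})_+\le u^{(k-1)/k}\,\mathbb EH^k\le u^\theta$, and for $k=\infty$ this expectation is zero. Taking expectations and using $u^{-1/k}=u^\theta/u$ gives (2). ∎

**Lemma A.1 (Noise).** *A statistic with Euclidean sensitivity $\Delta$ can be made $(\varepsilon,\delta)$-DP by adding an independent vector $\zeta$ with $\|\zeta\|_{L^p}\lesssim p\,\Delta\,n\varphi$ for all $p\ge1$.*

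*Proof.* If $L=d$, use the density proportional to $e^{-\varepsilon\|\zeta\|/\Delta}$. The norm of $\zeta$ is then Gamma distributed with shape $d$ and scale $\Delta/\varepsilon$. Otherwise use the Gaussian mechanism with standard deviation $\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$ per coordinate (Dwork and Roth, 2014). ∎

**Lemma A.2 (One Step).** *Algorithm 1 is $(\varepsilon,\delta)$-DP, and its output is within $\|\zeta\|$ of $\hat w$. Under interpolation, $R(\hat w)\le R(c)$. For fixed $c$ and $v\in\mathcal W$,*

$$\mathbb E\Phi(\hat w)\le\Big(1+\frac1{\mu m}\Big)^2\Big(\Phi(v)+\frac\mu2\|v-c\|^2\Big).\tag{4}$$

*Proof.* Suppose $a$ minimizes a differentiable $\mu$-strongly convex function $Q$ over $\mathcal W$, and $b$ minimizes $Q+q$ for a differentiable $q$. Adding the two first-order conditions gives

$$\|a-b\|\le\|\nabla q(b)\|/\mu.\tag{5}$$

Hence $\hat w$ has sensitivity $2\tau/(\mu m)$, which proves privacy. The projection $\Pi$ is nonexpansive and fixes $\hat w$. The proximal map $c\mapsto\hat w$ is nonexpansive and fixes every point of $\mathcal W^*$. These facts give the two distance claims.

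Inequality (4) follows from a standard stability argument (cf. Shalev-Shwartz and Ben-David, 2014, Chapter 13). Add an independent term $h_{m+1}/m$ to the objective, and let $\tilde w$ be the new minimizer. By (5), $\|\hat w-\tilde w\|\le\sqrt{2h_{m+1}(\tilde w)}/(\mu m)$. Since $\sqrt{2h_{m+1}}$ is $1$-Lipschitz,

$$h_{m+1}(\hat w)\le\Big(1+\frac1{\mu m}\Big)^2h_{m+1}(\tilde w).$$

The left side has mean $\mathbb E\Phi(\hat w)$. By symmetry and the optimality of $\tilde w$,

$$\mathbb Eh_{m+1}(\tilde w)=\mathbb E\frac1{m+1}\sum_{i=1}^{m+1}h_i(\tilde w)\le\Phi(v)+\frac\mu2\|v-c\|^2.\qquad∎$$

## B Proof of the Upper Bounds in Theorems 5.1 and 6.1

All procedures below use disjoint batches whose sizes are fixed in advance. They are therefore $(\varepsilon,\delta)$-DP by parallel composition.

**Lemma B.1 (Shrinking the Clip Norm).** *Let $\lambda>0$ and $0<r\le1$. An $(\varepsilon,\delta)$-DP algorithm using $O\big(n\varphi(\lambda r^{\kappa-2})^{-1/\theta}\big)$ samples returns $w\in\mathcal W$ with $\mathbb ER(w)^3\lesssim r^3$. Without privacy, the same holds with $n\varphi$ replaced by $1$. If $r=1$, no samples are used.*

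*Proof.* Let $r_j=2^jr$, and let $J\ge0$ be the least integer with $r_J\ge1$. Start at the origin. For $j=J,\dots,1$, apply Algorithm 1 successively $16j$ times, with

$$\tau=2r_j,\qquad u=\mu=u_j:=\Big(\frac{\lambda r_j^{\kappa-2}}{20\cdot4^\kappa}\Big)^{1/\theta},\qquad m=\Big\lceil\frac{Cj^2n\varphi}{u_j}\Big\rceil.\tag{6}$$

We have $u_j\le1$ because $r_j\le2$. Since $u_j$ grows geometrically in $j$, the total number of samples is as claimed.

Let $V_j$ be the sum of the noise norms at level $j$. For large $C$, Lemma A.1 gives $\|V_j\|_{L^{16j}}\le r_j/8$. Hence $\Pr[V_j>r_j/4]\le2^{-16j}$.

Consider a step of level $j$ whose center satisfies $R(c)\le2r_j$, and condition on the past. Apply (4) with $v$ the point of $\mathcal W^*$ nearest to $c$. As $\mu m\ge1$, we get $\mathbb E\Phi(\hat w)\le8u_jr_j^2$. Since $R(\hat w)\le\tau$, inequality (2) gives

$$\mathbb EF(\hat w)\le10u_j^\theta r_j^2=\tfrac12\lambda(r_j/4)^\kappa.$$

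By growth and Markov's inequality, $R(\hat w)\le r_j/4$ with probability at least $1/2$. Call such a step successful.

Say that level $j$ *fails* if it starts with $R\le r_j$ and ends with $R>r_j/2$. By Lemma A.2, only the noise can increase $R$. So if the level starts with $R\le r_j$ and $V_j\le r_j/4$, then all its centers satisfy $R\le2r_j$, and one successful step prevents failure. The level thus fails with probability at most $2^{1-16j}$.

If no level fails, the output has $R\le r$. If level $j$ is the first to fail, the output has $R\le r_j+\sum_{i\le j}V_i$, and this quantity has $L^4$ norm at most $2r_j$. Hölder's inequality gives

$$\mathbb ER^3\le r^3+\sum_{j\ge1}2^{(1-16j)/4}(2r_j)^3\lesssim r^3.$$

For the non-private version, set $\zeta=0$ and replace $n\varphi$ by $1$ in (6). ∎

**Lemma B.2 (Private Averaging).** *Suppose $\lambda>0$, $S>1$ and $\mathcal W^*=\{w^*\}$. An $(\varepsilon,\delta)$-DP algorithm using at most $n/2$ samples returns $w\in\mathcal W$ with $\mathbb ER(w)^3\lesssim(\rho S)^3$.*

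*Proof.* Here $L=\log(1/\delta)$. Let $G=\lceil CL/\varepsilon\rceil$ for a large $C$. If $2G>n$, then $\rho\gtrsim1$ and we return the origin.

Otherwise, form $G$ groups of $\lfloor n/2G\rfloor\gtrsim1/\psi$ samples, and run the non-private version of Lemma B.1 on each. By Markov's inequality, for a suitable $\rho'\asymp\rho$, this gives independent points $a_1,\dots,a_G$, each within $\rho'$ of $w^*$ with probability at least $0.95$.

Let $N_i$ count the points within $2\rho'$ of $a_i$, and put

$$\omega_i=(2N_i/G-1)_+,\qquad\Omega=\sum_i\omega_i,\qquad\bar a=\frac1\Omega\sum_i\omega_ia_i,$$

with $\bar a=0$ if $\Omega=0$. If $\Omega+\mathrm{Lap}(6/\varepsilon)<G/2$, return the origin. Otherwise return $\Pi(\bar a+\zeta)$, where $\zeta$ is Gaussian noise calibrated to privacy $(\varepsilon/2,\delta/2)$ and sensitivity $128\rho'/G$.

*Privacy.* Changing one sample changes one point. The weights of the other points change by at most $2$ in total, so $\Omega$ has sensitivity $3$ and the test is $\varepsilon/2$-DP. If $\Omega<G/4$ on both datasets, each run returns the origin except with probability at most $e^{-\varepsilon G/24}\le\delta$.

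Suppose instead that $\Omega\ge G/4>3$ on one dataset. Then some unchanged point has positive weight on both datasets. Within either dataset, two points of positive weight have a common neighbor, so they are at most $4\rho'$ apart. Both weighted measures are therefore supported in one ball of radius $4\rho'$. They differ by at most $4$ in $\ell_1$ norm, and by at most $8/\Omega$ after normalization. Their means differ by at most $128\rho'/G$, and composition proves privacy.

*Accuracy.* Except with probability $e^{-G/200}$, at least $0.9G$ points are within $\rho'$ of $w^*$. In that case $\Omega\ge0.72G$, and every point of positive weight is within $3\rho'$ of $w^*$. The test then passes except with probability $e^{-\varepsilon G/30}$.

For large $C$, these two probabilities sum to at most $\delta^{3/(\kappa-2)}$. This is at most $\rho^3$, because $\rho\ge n^{-1/(\kappa-2)}$. Finally, $R\le2$ always, and $\|\zeta\|_{L^3}\lesssim\rho'\sqrt{dL}/(\varepsilon G)\lesssim\rho S$. ∎

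**Lemma B.3 (From Distance to Risk).** *Let $w_0\in\mathcal W$ satisfy $\mathbb ER(w_0)^3\lesssim r^3$ for a known $r>0$. An $(\varepsilon,\delta)$-DP algorithm using at most $n/2$ fresh samples returns $w$ with $\mathbb EF(w)\lesssim\min\{1,\varphi\}^\theta r^2$.*

*Proof.* If $\varphi\ge1/4$, return $w_0$ and use $F\le R^2/2$. Otherwise $n>4$. For $i=1,\dots,I:=\lfloor\log_2n\rfloor-1$, put

$$w_i=\mathrm{Step}(w_{i-1};\varphi,r,\mu_i,m_i),\qquad\mu_i=8^i\varphi,\qquad m_i=\lfloor n2^{-i-1}\rfloor,$$

and return $w_I$. All these steps share the same $\Phi$. We have $\mu_im_i\ge4^{i-1}n\varphi$, so $\|\zeta_i\|_{L^3}\lesssim4^{-i}r$. Therefore

$$Y:=R(w_0)+\sum_{i=1}^I3^i\|\zeta_i\|$$

satisfies $\mathbb EY^3\lesssim r^3$. By Lemma A.2, $R(w_I)\le Y$.

Let $\mathbb E'$ denote expectation given $w_0$ and all the noise vectors, which are independent of the fresh samples. Let $\hat w_0$ be the point of $\mathcal W^*$ nearest to $w_0$. Apply (4) at step $i$ with $v=\hat w_{i-1}$. Since $\prod_i(1+4^{1-i})^2$ is finite,

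$$\mathbb E'\Phi(\hat w_I)\lesssim\mu_1R(w_0)^2+\sum_{i<I}\mu_{i+1}\|\zeta_i\|^2\lesssim\varphi Y^2.$$

Also $\Phi(w_I)\le2\Phi(\hat w_I)+\|\zeta_I\|^2$ and $1\le n\varphi\le2^{I+2}\varphi$. Hence $\mathbb E'\Phi(w_I)\lesssim\varphi Y^2$. By (2),

$$\mathbb EF(w_I)\lesssim\varphi^\theta\,\mathbb E\big[(1+Y/r)Y^2\big]\lesssim\varphi^\theta r^2.\qquad∎$$

**Completing the proofs.** If $\lambda=0$, apply Lemma B.3 with $w_0=0$ and $r=1$. Otherwise, note that $\rho S^\gamma=(\varphi^\theta/\lambda)^{1/(\kappa-2)}$. For large $C$, Lemma B.1 with $r=\min\{1,C\rho S^\gamma\}$ therefore uses at most $n/2$ samples. Lemma B.3 then gives $\mathfrak M_{\rm set}\lesssim\mathcal E_\infty$.

If the minimizer is unique and $\rho S<\min\{1,\rho S^\gamma\}$, then $S>1$, and we use Lemma B.2 in place of Lemma B.1. This gives $\mathfrak M_{\rm pt}\lesssim\mathcal E_1$. ∎

**Proof of Remark 6.2.** Write the zero set as $w^*+V$ with $w^*\perp V$. Then $w^*$ is its point of least norm, so $w^*\in\mathcal W$. A finite convex function that is constant on $w^*+V$ is invariant under translation by $V$. This applies to almost every clipped loss, so noise-free steps started at the origin stay in $V^\perp$. On that subspace $R(w)=\|w-w^*\|$, and the proof of Lemma B.2 applies unchanged. ∎

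## C Proof of the Lower Bounds in Theorems 5.2 and 6.1

### C.1 Fingerprinting at Several Scales

**Lemma C.1.** *Let the pairs $(X_a,T_a)$, $a=1,\dots,d$, be independent, with $\mathbb E[X_a\mid T_a]=0$, $\mathbb EX_a^2\le\nu^2$ and $|X_a|\le2\nu^2$, where $\nu\le S/6$. If $v\in[-1,1]^d$ is conditionally independent of $X$ given $T$, then*

$$\Pr\big[\langle v,X\rangle\ge6\nu\sqrt{dL}\big]\le e^{-9L}.$$

*Proof.* Put $\eta=3/(S\nu)$, so that $|\eta X_a|\le1$. Condition on $(T,v)$ and use $e^z\le1+z+z^2$ for $|z|\le1$. This gives

$$\mathbb Ee^{\eta\langle v,X\rangle}\le\mathbb E\prod_a\big(1+\eta^2\mathbb E[X_a^2\mid T_a]\big)\le e^{d\eta^2\nu^2}=e^{9L}.$$

Since $6\eta\nu\sqrt{dL}=18L$, Markov's inequality finishes the proof. ∎

Fix $\sigma_1,\dots,\sigma_K\in(0,1]$, where $K\ge0$. Draw $t_1,\dots,t_d$ independently with density $\frac12e^{-|t|}$, and let $y_a=\operatorname{sign}(t_a)$. Given $t$, draw independent signs $x_{ia}$ with means $\tanh(t_a/\sigma_i^2)$. Call the outcome *valid* if each $x_i$ differs from $y$ in at most $\sigma_i^2d$ coordinates.

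**Lemma C.2.** *Let $p=\min\{\psi,1\}/1000$, and suppose that*

$$K+1\le n,\qquad(K+1)p\le10^{-3},\qquad\Sigma:=\sum_{i=1}^K\frac1{\sigma_i}\le\frac S{40}.$$

*Let $P$ put mass $p$ on a sample determined by $y$, mass $p$ on a sample determined by $x_i$ for each $i$, and the remaining mass on a fixed sample. Let $v\in[-1,1]^d$ be an $(\varepsilon,\delta)$-DP function of $n$ draws from $P$. Then, with probability at least $0.1$, the outcome is valid and $\langle v,y\rangle<d/2$.*

*Proof.* Give the sample determined by $y$ the index $0$. Generate the dataset by drawing $n$ indices independently of $(t,x)$, and let $n_i$ count index $i$. Let $v^0$ be the output after every copy of sample $0$ is replaced by the fixed sample. Let $v^{0i}$ be the output after the copies of sample $i$ are replaced as well.

We use two facts. First, by group privacy, an event of probability $q$ has probability at most $e^{\varepsilon N}(q+N\delta)$ after $N$ samples are changed. Second, if $N$ is binomial with $n$ trials and success probability at most $2p$, then

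$$\mathbb Ee^{\varepsilon N}\le e^{4np\varepsilon}\le e^{L/250},\qquad\mathbb E[Ne^{\varepsilon N}]\le6np\,e^{L/250}.\tag{7}$$

Note also that $n\delta\le\sqrt\delta\le e^{-L/2}$.

**Case 1: $K=0$.** Every outcome is valid, and $v^0$ is independent of $y$. Hoeffding's inequality, group privacy and $L\le d$ give

$$\Pr[\langle v,y\rangle\ge d/2]\le e^{L/250}\big(e^{-d/8}+6np\delta\big)<0.9.$$

**Case 2: $K\ge1$.** Now $S\ge40$, so $L=\log(1/\delta)$ and $n\le e^{L/2}$. Define

$$s_{ia}=\frac{x_{ia}-\tanh(t_a/\sigma_i^2)}{\sigma_i^2},\qquad U_a=\sum_{i=1}^Ks_{ia}-y_a.$$

Given $t$, the $s_{ia}$ are independent and centered. They satisfy $|s_{ia}|\le2\sigma_i^{-2}$ and

$$\mathbb Es_{ia}^2\le\frac1{2\sigma_i^4}\int_{\mathbb R}\operatorname{sech}^2(t/\sigma_i^2)\,dt=\sigma_i^{-2}.$$

The variable $U_a$ is the derivative of the log posterior density of $t_a$ given $(x_{1a},\dots,x_{Ka})$. That density is absolutely continuous and vanishes at infinity, so $U_a$ has conditional mean zero. With $\nu=1+\Sigma\le S/6$, we also have $\mathbb EU_a^2\le\nu^2$ and $|U_a|\le2\nu^2$.

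Condition on the indices. The output $v^0$ depends only on $x$ and the algorithm's coins. Lemma C.1, with $T_a=(x_{ia})_i$, gives

$$\Pr\big[-\langle v^0,U\rangle\ge6(1+\Sigma)\sqrt{dL}\big]\le e^{-9L}.$$

Next apply Lemma C.1 to $v^{0i}$ and $s_i$, with $T_a=(t_a,(x_{ja})_{j\ne i})$. By group privacy,

$$\Pr\big[\langle v^0,s_i\rangle\ge6\sqrt{dL}/\sigma_i\big]\le e^{\varepsilon n_i}\big(e^{-9L}+n_i\delta\big).$$

Outside these $K+1$ events,

$$\langle v^0,y\rangle=\sum_i\langle v^0,s_i\rangle-\langle v^0,U\rangle<6(2\Sigma+1)\sqrt{dL}\le18\Sigma\sqrt{dL}<\frac d2.$$

Pass from $v^0$ to $v$ by group privacy, and average over the indices using (7). We obtain

$$\Pr[\langle v,y\rangle\ge d/2]\le(K+1)e^{L/250}\big(e^{-9L}+6np\delta\big)<0.01.$$

Finally, $\Pr[x_{ia}\ne y_a]\le\int_0^\infty e^{-2t/\sigma_i^2}dt=\sigma_i^2/2$, and $\sigma_i^2d\ge1600L$. By the Chernoff bound, the outcome is invalid with probability at most $\sum_ie^{-\sigma_i^2d/6}<0.01$. ∎

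### C.2 The Solution Sets

We take $\alpha=1$ for Theorem 5.2 and $\alpha=2$ for Theorem 6.1. For $y\in\{\pm1\}^d$, let

$$\mathcal K_y=\begin{cases}\{y/\sqrt d\},&\alpha=1,\\ \{w\in\mathcal W:\|\sqrt d\,w-y\|_1\le d/4\},&\alpha=2.\end{cases}$$

**Lemma C.3.** *(i) If $y$ and $y'$ differ in at most $\sigma^2d$ coordinates, then the Hausdorff distance between $\mathcal K_y$ and $\mathcal K_{y'}$ is at most $16\sigma^\alpha$.*

*(ii) Let $v(w)$ be $\sqrt d\,w$ with each coordinate truncated to $[-1,1]$. If $\operatorname{dist}(w,\mathcal K_y)\le1/4$, then $\langle v(w),y\rangle\ge d/2$.*

*Proof.* (i) For $\alpha=1$ the distance is at most $2\sigma$. For $\alpha=2$, any $w\in\mathcal K_{y'}$ has $\|\sqrt d\,w-y\|_1\le(1+8\sigma^2)d/4$. Contract $w$ toward $y/\sqrt d$ by the factor $1/(1+8\sigma^2)$. The result lies in $\mathcal K_y$ and is within $16\sigma^2$ of $w$. The other direction is symmetric.

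(ii) In both cases $\|\sqrt d\,w-y\|_1\le d/4+d/4$. Truncation does not increase this distance, and $\langle v,y\rangle=d-\|v-y\|_1$. ∎

### C.3 The Hard Distribution

Take $p$ as in Lemma C.2. Let $J$ be the largest nonnegative integer with $2^J\le10^{-5}\min\{S,1/\psi\}$, or $J=0$ if there is none. Then

$$2^Jp\gtrsim\min\{1,\varphi\},$$

and $K=2^{J+1}-2$ satisfies the first two conditions of Lemma C.2.

Let $\pi_0,\dots,\pi_J$ be the probability vector proportional to $2^{-\chi\min\{j,J-j\}}$, where $\chi=(\kappa-2)|1-\gamma/\alpha|/2$. Put

$$H_j=\frac12\Big(\frac{\pi_j}{2^jp}\Big)^{1/k},\qquad q_j=2^jpH_j=\frac12\pi_j^{1/k}(2^jp)^\theta,\qquad b_j=\Big(\frac{q_j}{8\lambda}\Big)^{1/(\kappa-2)},$$

with $b_j=\infty$ if $\lambda=0$. Let $r$ be the largest number satisfying

$$r\le1,\qquad4r\le b_J,\qquad\sum_{j=1}^J2^j\Big(\frac{64r}{b_{j-1}}\Big)^{1/\alpha}\le\frac S{80}.\tag{8}$$

For $1\le j\le J$, set $\rho_j=\min\{b_{j-1}/4,\ r/16\}$. Assign $2^j$ of the codewords $x_i$ to level $j$, each with $\sigma_i=(\rho_j/16r)^{1/\alpha}$. By (8),

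$$\Sigma\le256\,K+S/80\le S/40,$$

which is the third condition of Lemma C.2.

The distribution $P$ consists of the following losses:

- at level $0$, the loss $\frac{H_0}2\operatorname{dist}(w,r\mathcal K_y)^2$, with mass $p$;
- for each $x_i$ at level $j\ge1$, the loss $\frac{H_j}2\big(\operatorname{dist}(w,r\mathcal K_{x_i})-\rho_j\big)_+^2$, with mass $p$;
- the fixed loss $\frac14(\|w\|-r)_+^2$, with the remaining mass.

Each loss is a multiple of the squared distance to a closed convex set. The losses are therefore convex, with smoothness constants $H_j$ and $1/2$. We now check the assumptions for a valid outcome.

**Moment.** For finite $k$, $\mathbb EH^k\le2^{-k}\sum_j\pi_j+2^{-k}\le1$. For $k=\infty$, every constant equals $1/2$.

**Interpolation.** By Lemma C.3(i), a set $r\mathcal K_{x_i}$ at level $j$ is within Hausdorff distance $\rho_j$ of $r\mathcal K_y$. So every loss vanishes on $r\mathcal K_y$. The level-0 loss vanishes nowhere else, so $\mathcal W^*=r\mathcal K_y$.

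**Growth.** Put $\rho_0=0$. If $R(w)\ge4\rho_j$, each loss at level $j$ is at least $\frac{H_j}2(R(w)-2\rho_j)^2$. Hence

$$F(w)\ge q_jR(w)^2/8\qquad\text{whenever }R(w)\ge4\rho_j.\tag{9}$$

Suppose $R(w)\le b_J$, and take the least $j$ with $R(w)\le b_j$. Either $j=0$ or $R(w)>b_{j-1}\ge4\rho_j$. So (9) applies, and gives $F(w)\ge\lambda b_j^{\kappa-2}R(w)^2\ge\lambda R(w)^\kappa$.

Suppose instead that $R(w)>b_J\ge4r$. Then $\|w\|-r\ge R(w)/2$, and the fixed loss contributes at least $R(w)^2/20$. This is at least $\lambda R(w)^\kappa$, since $R(w)\le2$ and $\lambda\le2^{-\kappa}/5$.

### C.4 The Risk

Let $w$ be the output of any $(\varepsilon,\delta)$-DP algorithm, and apply Lemma C.2 to $v(w/r)$. By Lemma C.3(ii), with probability at least $0.1$ the outcome is valid and $R(w)>r/4\ge4\rho_J$. By (9), there is a valid outcome for which

$$\mathbb EF(w)\gtrsim q_Jr^2.\tag{10}$$

It remains to estimate $q_J$ and $r$. Suppose first that $\gamma\ne\alpha$. Then $\chi>0$, so $\pi_j\gtrsim2^{-\chi\min\{j,J-j\}}$. In particular,

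$$q_J\gtrsim\min\{1,\varphi\}^\theta,\qquad b_J\gtrsim\min\{1,\rho S^\gamma\}.$$

The last constraint in (8) matters only if $J\ge1$ and $\lambda>0$. In that case $p=\psi/1000$, so $b_j\asymp\pi_j^{1/(k(\kappa-2))}2^{j\gamma}\rho$. Therefore

$$\sum_{j=1}^J2^jb_{j-1}^{-1/\alpha}\lesssim\rho^{-1/\alpha}\sum_{j=0}^{J-1}2^{\,j(1-\gamma/\alpha)+\frac12|1-\gamma/\alpha|\min\{j,J-j\}}\lesssim\rho^{-1/\alpha}\max\{1,S^{1-\gamma/\alpha}\}.$$

For the last step, bound the minimum by $j$ when $\gamma>\alpha$ and by $J-j$ when $\gamma<\alpha$, sum the geometric series, and use $2^J\le S$. Thus

$$r\gtrsim\min\{1,\rho S^{\min\{\gamma,\alpha\}}\},$$

and (10) gives $\mathbb EF(w)\gtrsim\mathcal E_\alpha$.

If $\gamma=\alpha$, then $\pi_j=1/(J+1)$, and the sum has $J$ terms of equal order. Each estimate above loses at most a fixed power of $J+1\le\log_2(2S)$. When $k=\infty$, neither $q_j$ nor $b_j$ depends on $\pi$. For $\alpha=1$ we then lose only a factor $J+1$ in $r$, and hence $(J+1)^2$ in the risk. ∎

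## D Proof of Theorem 6.3

**Upper bound.** Duchi et al. (2018) give an $\varepsilon$-DP channel that maps any vector of norm at most $\tau$ to an unbiased estimate of norm at most $B=C\tau\sqrt d/\varepsilon$. We run projected SGD, sending the gradient of one fresh clipped loss through this channel at each iteration. If $\varphi_{\rm loc}\ge1$, we simply return the origin. Otherwise let

$$r=\min\big\{1,\ C(\varphi_{\rm loc}^\theta/\lambda)^{1/(\kappa-2)}\big\}.$$

*Locating $\mathcal W^*$.* Use the levels of Lemma B.1, with $u=u_j$ and $\tau=2r_j$ as in (6). At level $j$, start from the current point $c$ and run $m=\lceil Cjd/(\varepsilon u_j)^2\rceil$ iterations over $\{w\in\mathcal W:\|w-c\|\le r_j\}$, with step size $r_j/(B\sqrt m)$. Move to the average iterate $\bar w$. If the constant in $r$ is large enough, all levels together use at most $n/2$ samples.

Suppose $R(c)\le r_j$, and let $w^\circ$ be the point of $\mathcal W^*$ nearest to $c$. Projected gradient descent has linear regret at most $Br_j\sqrt m$ against $w^\circ$. Replacing the gradient estimates by $\nabla\Phi$ changes this regret by a martingale with increments at most $4Br_j$. By convexity and Azuma's inequality, with probability at least $1-2^{-4j}$,

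$$\Phi(\bar w)=O\big(Br_j\sqrt{j/m}\big)\le u_jr_j^2.$$

Since $R(\bar w)\le2r_j$, inequality (2) gives $F(\bar w)\le3u_j^\theta r_j^2$. Growth then gives $R(\bar w)\le r_j/2$.

If level $j$ is the first to fail, the final point has $R\le r_j+\sum_{i\le j}r_i\le3r_j$. The resulting point $w_0$ therefore satisfies $\mathbb ER(w_0)^3\lesssim r^3$.

*Reducing the risk.* Take $u=\varphi_{\rm loc}$, $\tau=r$, $m=\lfloor n/2\rfloor$ and step size $\eta=r/(B\sqrt m)$. Run SGD over $\mathcal W$ from $w_0$, and return one of $w_0,\dots,w_{m-1}$ uniformly at random.

Let $w^\circ$ be the point of $\mathcal W^*$ nearest to $w_0$. Put $s(w)=(\|w-w^\circ\|^2+r^2)^{1/2}$ and $s_t=s(w_t)$. The function $s^3$ has gradient $3s(w)\,(w-w^\circ)$ and Hessian at most $6s(w)I$. Each step has length at most $r/\sqrt m\le s_t$, and projection does not increase $s$. Taylor's formula and convexity give

$$\mathbb E[s_{t+1}^3\mid w_0,\dots,w_t]\le(1+6/m)s_t^3-3\eta s_t\Phi(w_t).$$

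It follows that $\mathbb Es_t^3\lesssim r^3$ for all $t\le m$, and that

$$\frac1m\sum_{t<m}\mathbb E[s_t\Phi(w_t)]\lesssim\frac{r^3}{\eta m}\lesssim ur^3.$$

Since $\max\{1,R(w_t)/r\}\le s_t/r$, inequality (2) bounds the expected risk by $O(u^\theta r^2)$, as required.

**Lower bound.** Use the distribution of Appendix C.3 with $\alpha=1$, $J=0$, $p=\min\{1,\varphi_{\rm loc}\}/1000$ and $r=\min\{1,b_0/4\}$. The assumptions are verified in the same way.

Let $Q_y$ be the law of the transcript. Let $Q$ be its law when every user holds the fixed loss, which does not depend on $y$. Given the past, the likelihood ratio of each message has $Q$-mean one, and it differs from one by at most $p(e^\varepsilon-1)\le2p\varepsilon$. Hence

$$\mathbb E_Q(dQ_y/dQ)^2\le e^{4np^2\varepsilon^2}.$$

For uniform $y$, the Cauchy–Schwarz and Hoeffding inequalities give

$$\Pr\big[\langle v(w/r),y\rangle\ge d/2\big]\le\big(e^{4np^2\varepsilon^2}e^{-d/8}\big)^{1/2}<0.95.$$

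By Lemma C.3(ii) and (9), some $y$ forces risk $\gtrsim q_0r^2\asymp p^\theta\min\{1,(p^\theta/\lambda)^{2/(\kappa-2)}\}$. This is the claimed rate. ∎
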